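# Worst-case complexity of a hybrid projection method for a system of equilibrium problems and asymptotically strict pseudocontractions in the intermediate sense

Claude

*Autonomous unpublished manuscript*

**Abstract**

Watchararuangwit, Phuangphoo and Kumam proved strong convergence of a hybrid projection method for $M$ equilibrium problems and $N$ uniformly Lipschitz, asymptotically strict pseudocontractions in the intermediate sense. We determine how many steps this method may need to reach residual $\varepsilon$ when it starts within distance $R$ of the solution set. Put $Q=M(R/\varepsilon)^2$. Suppose that the Hilbert space is infinite-dimensional, $M\ge2$, $N$ is fixed, the resolvent parameters are constant, $\varepsilon/R$ is small, and the tolerance used with the $h$th powers is at most $R^2/h$. Then the worst case has exact order $Q^2$. A deeper cut, built from the same evaluations, has exact order $Q$ under the same assumptions. We also determine the delay caused by larger tolerances. For zero tolerance, we show that the original method's best-iterate rate $o(n^{-1/4})$ cannot be improved even on individual problems.

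**MSC:** 47H05; 47H09; 47J25; 65Y20

**Keywords:** hybrid projection method; system of equilibrium problems; asymptotically strict pseudocontraction in the intermediate sense; complexity lower bound

## 1 Introduction

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. For a bifunction $F:C\times C\to\mathbb R$, write $\mathrm{EP}(F)=\{x\in C:F(x,y)\ge0\ \forall y\in C\}$. Given bifunctions $F_1,\dots,F_M$ and mappings $S_1,\dots,S_N:C\to C$, we seek a point of
$$\Omega=\bigcap_{m=1}^M\mathrm{EP}(F_m)\cap\bigcap_{i=1}^N\mathrm{Fix}(S_i).$$

In 2008, Takahashi, Takeuchi and Kubota [1] introduced the shrinking projection method. In 2009, Sahu, Xu and Yao [2] studied hybrid methods for asymptotically strict pseudocontractions in the intermediate sense. In 2011, Duan and Zhao [3] added a system of equilibrium problems. In 2012, Watchararuangwit, Phuangphoo and Kumam [4] proved the following theorem. We merge their two averaging steps into one, and recall the notation in Section 2.

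**Theorem (WPK)** *Assume* (H1)–(H3) *below. Write $n=(h(n)-1)N+i(n)$ with $1\le i(n)\le N$. Let $x_1\in C$, $C_1=H$, and*
$$\begin{cases}
u_n=T^{F_M}_{r_{M,n}}\cdots T^{F_1}_{r_{1,n}}x_n,\\
y_n=u_n+\alpha_n\beta_n\big(S_{i(n)}^{h(n)}u_n-u_n\big),\\
C_{n+1}=\{w\in C_n:\|y_n-w\|^2\le\|x_n-w\|^2+\theta_n\},\\
x_{n+1}=P_{C_{n+1}}x_1,
\end{cases}\tag{1.1}$$
*where $\theta_n=c_{h(n)}+d_{h(n)}\sup_{w\in\Omega}\|x_n-w\|^2$. Then $x_n\to P_\Omega x_1$.*

The theorem gives no rate, and the one-dimensional experiment in [4] shows geometric decay. We ask what rate can be guaranteed. Progress is measured by the residual
$$E(x)=\max\Big\{\max_m\|x-T^{F_m}_{r_0}x\|,\ \max_i\|x-S_iP_Cx\|\Big\},\qquad n_\varepsilon=\min\{n:E(x_n)\le\varepsilon\},$$
where $r_0$ is a lower bound for the parameters $r_{m,n}$. The function $E$ is continuous and vanishes exactly on $\Omega$. The projection $P_C$ appears because $x_n$ may leave $C$.

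The closest quantitative results known to us are the following.

- Pang [5] obtained rates and lower bounds for Haugazeau-type methods under a linear metric inequality, which we do not assume.
- For cyclic projections onto $M$ convex sets, Reich and Zalas [6, Lemma 3.1] bound the squared distance to each set by $M$ times the displacement over a cycle times the distance to the intersection. Our estimate (3.3) is of this kind.
- Evron et al. [7] gave a lower bound for the residual of cyclic projections. The fan of lines used below follows their back-and-forth construction.

None of these results gives the complexity of (1.1).

In this paper we prove upper and lower bounds for (1.1) that match in $M$, $R/\varepsilon$ and the tolerance, up to constant factors and a rescaling of the tolerance level. The lower bounds require $M\ge2$, infinite dimension and constant resolvent parameters. They show that the method can need the *square* of the number of steps that suffice for the plain cyclic proximal iteration.

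The loss can be removed. Let $\Theta_n^mx_n=T^{F_m}_{r_{m,n}}\cdots T^{F_1}_{r_{1,n}}x_n$, with $\Theta_n^0=I$, and put
$$\sigma_n=\sum_{m=1}^M\|\Theta_n^mx_n-\Theta_n^{m-1}x_n\|^2 .$$
The *deep-cut method* is (1.1) with its third line replaced by
$$C_{n+1}=\{w\in C_n:\|y_n-w\|^2+\sigma_n\le\|x_n-w\|^2+\theta_n\}.\tag{1.2}$$
For $S_i=I$ and $\theta_n=0$, this half-space is the one behind the extrapolation of Cegielski and Censor [8]. Our contribution here is the complexity of the resulting method.

The main new ingredient is Lemma 3.2. It makes the iterates climb a long staircase, fall off, and climb it again. Revealing one coordinate per step is a classical device [9]. The new point is that the staircase can be reused, although the method remembers every cut.

## 2 Preliminaries

A bifunction $F$ is *admissible* if:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
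- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Our standing assumptions are as follows.

- **(H1)** Each $F_m$ is admissible, and $\Omega$ is nonempty and bounded.
- **(H2)** There are $L\ge1$, $\lambda\in[0,1)$ and nonnegative null sequences $\{c_h\}$, $\{d_h\}$ such that every $S_i^h$ is $L$-Lipschitz and, for $x,y\in C$,
$$\|S_i^hx-S_i^hy\|^2\le(1+d_h)\|x-y\|^2+\lambda\|(I-S_i^h)x-(I-S_i^h)y\|^2+c_h .$$
- **(H3)** $0<a\le\alpha_n\le1$, $0<b\le\beta_n\le1-\lambda$ and $0<r_0\le r_{m,n}\le r_1$.

The bounds on $r_{m,n}$ hold whenever these parameters have finite positive limits, as in [4]. The sequences $\{c_h\}$ and $\{d_h\}$ are part of the input of the method. The set $\Omega$ is closed and convex by [2] and the next lemma.

**Lemma 2.1** ([10]) *Let $F$ be admissible, $r>0$ and $x\in H$. Exactly one point $u=T_r^Fx$ of $C$ satisfies*
$$F(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C.$$
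*The mapping $T_r^F$ is firmly nonexpansive, and its fixed point set $\mathrm{EP}(F)$ is closed and convex.*

If $u=T_r^Fx$, the definition gives $u=T^F_{r'}\big(u+\frac{r'}r(x-u)\big)$. Hence
$$\|T^F_{r'}x-T^F_rx\|\le|1-r'/r|\,\|x-T_r^Fx\|.\tag{2.1}$$

The next two lemmas turn prescribed displacements into equilibrium problems.

**Lemma 2.2** *Let $\kappa>1$, and let $(z_k,v_k)$ be a family of pairs in $H\times H$ with*
$$\langle v_k-v_l,z_l-z_k\rangle\ge\kappa\|v_k-v_l\|^2,\quad\forall k,l.\tag{2.2}$$
*Then some monotone Lipschitz mapping $A:H\to H$ satisfies $A(z_k+v_k)=-v_k$ for all $k$.*

*Proof* By (2.2), the assignment $z_k+v_k\mapsto z_k+v_k+2(\kappa-1)v_k$ is well defined and nonexpansive. The Kirszbraun–Valentine theorem [11] extends it to a nonexpansive mapping $U$ of $H$. Take $A=(I-U)/(2(\kappa-1))$. □

**Lemma 2.3** *Let $C$ be the closed ball with center $e$ and radius $2$. Let $V\ni e$ be a closed affine subspace, and let $A$ be monotone and Lipschitz. Then*
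$$F_{A,V}(x,y)=\langle Ax,y-x\rangle+2\operatorname{dist}(y,V)-2\operatorname{dist}(x,V)$$
*is admissible. If $z\in C$, $u\in V\cap C$ and $u+Au=P_Vz$, then $T_1^{F_{A,V}}z=u$. In particular, $T_1^{F_{0,V}}=P_V$ on $C$, and every zero of $A$ in $V\cap C$ lies in $\mathrm{EP}(F_{A,V})$.*

*Proof* Conditions (A1)–(A4) are immediate. Since $\|P_Vz-z\|\le2$, we have for $y\in C$
$$F_{A,V}(u,y)+\langle y-u,u-z\rangle=\langle P_Vz-z,\,y-P_Vy\rangle+2\operatorname{dist}(y,V)\ge0.\qquad\square$$

## 3 Main results

Throughout, $Q=M(R/\varepsilon)^2$. For a nonincreasing null sequence $\{\vartheta_h\}$ and $t>0$, let $\tau(t)$ be the number of indices $h\ge1$ with $\vartheta_h>t$.

**Theorem 3.1** *Assume* (H1)–(H3). *Both methods converge strongly to $P_\Omega x_1$. Suppose further that $\operatorname{dist}(x_1,\Omega)\le R$, $\theta_n\le\vartheta_{h(n)}$ and $0<\varepsilon\le R$. There is a constant $K$, depending only on $L$, $ab$ and $r_1/r_0$, such that:*

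(i) *for method* (1.1), $\ n_\varepsilon\le K\big(Q^2+NR^2/\varepsilon^2\big)+N\tau\big(R^2/(KQ^2)\big)$;

(ii) *for the deep-cut method,* $\ n_\varepsilon\le K\big(Q+NR^2/\varepsilon^2\big)+N\tau\big(R^2/(KQ)\big)$.

*Moreover, if $\theta_n=o(1/n)$, then method* (1.1) *satisfies $\min_{k\le n}E(x_k)=o(n^{-1/4})$.*

*Proof* We proceed in three steps.

**Step 1.** We estimate a single iteration.

Let $w\in\Omega$ and $t=\alpha_n\beta_n\le1-\lambda$. Firm nonexpansiveness gives $\|u_n-w\|^2+\sigma_n\le\|x_n-w\|^2$. By (H2),
$$\|y_n-w\|^2\le(1+td_{h(n)})\|u_n-w\|^2+tc_{h(n)}-t(1-t-\lambda)\|u_n-S_{i(n)}^{h(n)}u_n\|^2 .$$
Therefore
$$\|y_n-w\|^2+\sigma_n\le\|x_n-w\|^2+\theta_n,\tag{3.1}$$
and $\Omega\subset C_n$ for both methods.

Put $p^*=P_\Omega x_1$, $A_n=\|x_n-x_1\|^2$ and $\xi_n=\|x_{n+1}-x_n\|$. Since $x_n=P_{C_n}x_1$ and the sets $C_n$ decrease,
$$\|x_m-x_n\|^2\le A_m-A_n\quad(m\ge n),\qquad\|p^*-x_n\|^2\le R^2-A_n.\tag{3.2}$$
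Thus $\{x_n\}$ converges, and $\theta_n\to0$.

From $x_{n+1}\in C_{n+1}$ we get $\|x_n-y_n\|\le2\xi_n+\sqrt{\theta_n}$. Taking $w=p^*$ in (3.1) yields
$$\sigma_n\le2R\|x_n-y_n\|+\theta_n\le4R\xi_n+2R\sqrt{\theta_n}+\theta_n.\tag{3.3}$$
For the deep-cut method, $x_{n+1}\in C_{n+1}$ also gives
$$\sigma_n\le\xi_n^2+\theta_n.\tag{3.4}$$

**Step 2.** We estimate the residual within a window.

Fix $h$, and let $W$ consist of the $2N$ indices $j$ with $h(j)\in\{h,h+1\}$. Put
$$D^2=A_{(h+1)N+1}-A_{(h-1)N+1},\qquad\theta=\max_{j\in W}\theta_j .$$
By (3.2), $\|x_j-x_k\|\le D$ for $j,k\in W$, and $\sum_{j\in W}\xi_j^2\le D^2$. Choose $k\in W$ with $\xi_k^2\le D^2/(2N)$. We claim that
$$E(x_k)=O(\Gamma),\qquad\Gamma=D+\sqrt\theta+\sqrt{M\sigma_k},\tag{3.5}$$
where the implied constants depend only on $L$, $ab$ and $r_1/r_0$.

The polygonal path $x_k,\Theta_k^1x_k,\dots,u_k$ has length $\Lambda\le\sqrt{M\sigma_k}$. Hence $\|x_k-T^{F_m}_{r_{m,k}}x_k\|\le2\Lambda$, and (2.1) gives $\|x_k-T^{F_m}_{r_0}x_k\|\le4\Lambda$.

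Applying (2.1) to one factor at a time, we obtain $\|\Theta_j^Mx_k-u_k\|\le(r_1/r_0)\Lambda$ for $j\in W$. As $\Theta_j^M$ is nonexpansive, it follows that $\|u_j-x_k\|=O(\Gamma)$. Also $\|y_j-x_k\|\le3D+\sqrt\theta$. Consequently,
$$\|u_j-S_{i(j)}^{h(j)}u_j\|\le\|y_j-u_j\|/(ab)=O(\Gamma).$$

Let $v=P_Cx_k$. Then $\|v-u_j\|\le\|x_k-u_j\|$ and $\|v-x_k\|\le\Lambda$. Both powers $S_i^h$ and $S_i^{h+1}$ occur in $W$ for every $i$. The Lipschitz condition therefore gives
$$\|v-S_iv\|\le\|v-S_i^{h+1}v\|+L\|S_i^hv-v\|=O(\Gamma).$$
This proves (3.5).

**Step 3.** We choose the window.

As $h\to\infty$, we have $\Gamma\to0$. So the limit of $\{x_n\}$ is a zero of $E$. Its distance from $x_1$ is at most $\|p^*-x_1\|$, so it equals $p^*$.

Next let $t>0$, and let $n_0$ be a positive multiple of $2N$. Divide the $n_0$ indices following $N\tau(t)$ into windows. Their values of $D^2$ sum to at most $R^2$. Hence one window has
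$$D^2\le2NR^2/n_0,\qquad\xi_k^2\le R^2/n_0,\qquad\theta\le t.$$

For (i), take $t=R^2/(KQ^2)$, and take $n_0$ between $K/2$ and $K$ times $Q^2+NR^2/\varepsilon^2$. Since $MR^2/Q=\varepsilon^2$, estimates (3.3) and (3.5) give $E(x_k)=O(K^{-1/4}\varepsilon)$. This is at most $\varepsilon$ when $K$ is large. For (ii), replace $Q^2$ by $Q$ and use (3.4).

For the last assertion, use the windows between $n/2$ and $n$. Their values of $D^2$ sum to $o(1)$. So one of them has $D^2=o(1/n)$, and (3.3) and (3.5) apply. □

We turn to lower bounds. Let $e$, $f$ and the vectors $e_j$ be orthonormal. Write $w_0=\langle w,e\rangle$ and $w_j=\langle w,e_j\rangle$. Consider the recursion with $x_1=0$, $C_1=H$ and
$$y_n=x_n+\delta_ne+p_n,\qquad C_{n+1}=\{w\in C_n:\|y_n-w\|\le\|x_n-w\|\},\qquad x_{n+1}=P_{C_{n+1}}0.\tag{3.6}$$
Here we are free to choose $\delta_n>0$ and a nonnegative multiple $p_n$ of one $e_j$. Write $x_n=s_ne+X_n$ with $X_n\perp e$.

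We say that the recursion is *at rest at* $s>0$ if
$$\{w:w_0\ge s,\ w_j\ge0\ \forall j\}\subset C_n\subset\{w:w_0\ge s\}.$$
In that case $x_n=se$. An *idle step* is a step with $p_n=0$, taken at the start or at rest. It leads to rest at $s_n+\delta_n/2$.

For $0<\Delta\le1/800$, put
$$\ell=\lfloor1/(800\Delta)\rfloor,\qquad g_1=\dots=g_\ell=\Delta/10,\qquad g_{\ell+1}=(4\Delta^3/5)^{1/2}\le\Delta/10 .$$
A *climb of size* $\Delta$ consists of $\ell+2$ steps starting at rest. For $j\le\ell+1$, its $j$th step uses $p_n=g_je_j$ and a common value $\delta_n=\delta$. Its last step uses $p_n=0$ and $\delta_n=\delta'$. We require $\delta,\delta'\in[0.9\Delta,\Delta]$.

**Lemma 3.2** *Suppose that a climb of size $\Delta$ starts at rest at $s\in[1/4,1/3]$.*

(a) *Its first $\ell+1$ steps start with $s_n=s$. Its last step starts with $s_n=s+t$, where $\delta/8\le t\le3\delta/8$.*

(b) *It ends at rest at $s+t+\delta'/2\le s+\Delta$, and $\|x_n\|\le s+\Delta$ throughout.*

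(c) *Always $\langle p_n,X_n\rangle=0$. If steps $n$ and $m$ belong to such climbs with the same $\Delta$ and the same vectors $e_j$, then*
$$\langle p_n-p_m,X_m-X_n\rangle\ge5\|p_n-p_m\|^2.\tag{3.7}$$

*Proof* Suppose inductively that the first $k\le\ell+1$ steps start with $s_n=s$, and that the $e_j$-coordinate is zero at the start of the $j$th step. Their cuts are
$$\delta(w_0-s)+g_jw_j\ge(\delta^2+g_j^2)/2,\qquad j\le k.\tag{3.8}$$
The point of least norm satisfying (3.8) and $w_0\ge s$ is
$$(s+t)e+\sum_{j\le k}\chi_j(t)e_j,\qquad\chi_j(t)=\frac{\big((\delta^2+g_j^2)/2-\delta t\big)_+}{g_j},$$
where $t\ge0$ minimizes $(s+t)^2+\sum_{j\le k}\chi_j(t)^2$. This point has nonnegative coordinates. By the definition of rest, it satisfies all earlier cuts, and so it is the next iterate.

Half the derivative of the minimized function is the increasing function
$$\psi_k(t)=s+t-\sum_{j\le k}\delta\chi_j(t)/g_j .$$
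For $j\le\ell$, each summand is at most $50.5\Delta$, so these summands total less than $0.064$. Thus $\psi_k(0)>0$ and $t=0$ for $k\le\ell$. This completes the induction.

For $k=\ell+1$ and $t\le\delta/2$, the last summand equals $G(1/2-t/\delta)+\delta/2$, where
$$G=\delta^3/g_{\ell+1}^2=\tfrac54(\delta/\Delta)^3\in[0.91,1.25].$$
Hence
$$\psi_{\ell+1}(\delta/8)\le\tfrac13-\tfrac38(0.91)<0,\qquad\psi_{\ell+1}(3\delta/8)\ge\tfrac14-0.064-\tfrac{1.25}8-\tfrac\delta8>0 .$$
This proves (a).

The last cut is $w_0\ge s'$, where $s'=s+t+\delta'/2$. We have
$$\delta(s'-s)\ge\delta^2/8+0.45\delta^2\ge(\delta^2+g_j^2)/2 .$$
So every point with $w_0\ge s'$ and all $w_j\ge0$ satisfies (3.8), and the recursion is at rest at $s'$. The point $s'e$ satisfies all cuts made so far, which gives the norm bound in (b).

At the start of the $k$th step, $X_n$ lies in the span of $e_1,\dots,e_{k-1}$. This gives $\langle p_n,X_n\rangle=0$. Moreover, $g_j\langle X_n,e_j\rangle\ge\delta^2/8\ge\Delta^2/10$ for $j<k$.

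If $n$ and $m$ occupy the same position in their climbs, then $p_n=p_m$. Otherwise, by symmetry, let their positions be $j<k$. The left side of (3.7) is then $g_j\langle X_m,e_j\rangle\ge\Delta^2/10$, while $\|p_n-p_m\|^2\le\Delta^2/50$. □

Thus an advance of at most $\Delta$ costs order $1/\Delta$ steps. The next proof hides a residual $\varepsilon$ behind a displacement $\Delta$ of order $1/Q$.

**Theorem 3.3** *There is an absolute constant $c>0$ with the following property. Let $H$ be infinite-dimensional, $M\ge2$, $N\ge1$ and $0<\varepsilon\le cR$. Let $r_{m,n}\equiv r_0$, and let $\alpha_n,\beta_n$ be arbitrary as in* (H3). *Each of the following holds for some problem satisfying* (H1) *and* (H2), *with all $S_i=I$ and $\operatorname{dist}(x_1,\Omega)\le R$:*

(i) *$\theta_n\equiv0$, and method* (1.1) *has $n_\varepsilon\ge cQ^2$;*

(ii) *$\theta_n\equiv0$, and the deep-cut method has $n_\varepsilon\ge cQ$;*

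(iii) *$\theta_n=\vartheta_{h(n)}$ for any prescribed nonincreasing null sequence, and $n_\varepsilon>N\tau(729R^2/Q^2)$ for* (1.1), *while $n_\varepsilon>N\tau(54R^2/Q)$ for the deep-cut method.*

*Proof* By scaling, assume $R=r_0=1$ and $\varepsilon\le1/2000$. Let $x_1=0$, and let $C$ be the ball of Lemma 2.3. Since $S_i=I$, we have $y_n=u_n$.

**Step 1.** We construct a fan of subspaces.

Put $\mu=\lfloor M/2\rfloor$, $\varphi=3\varepsilon/\mu$ and $\varphi_m=\varphi\min\{m,M-m\}$. Let $Y$ be the closed span of the $e_j$, and define
$$V_m=e+\mathbb R(\cos\varphi_m\,e+\sin\varphi_m\,f)+Y,\qquad0\le m\le M.$$
For $x=se+X$ with $X\in Y$,
$$P_{V_M}\cdots P_{V_1}x=x+\eta(1-s)e,\qquad\eta=1-\cos^{2\mu}\varphi\le\mu\varphi^2\le27/Q.\tag{3.9}$$
All the $V_m$ contain $e$. By Pythagoras' theorem, the squared lengths of these $M$ projection steps sum to $(2\eta-\eta^2)(1-s)^2$.

We take $F_m=F_{0,V_m}$ for $m<M$, and $F_M=F_{A,V_M}$ with $A$ to be chosen. Whatever $A$ is, for such a point $x\in C$ with $s\le1/2$ we have
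$$E(x)\ge\operatorname{dist}(x,V_\mu)=(1-s)\sin3\varepsilon>\varepsilon.\tag{3.10}$$

**Step 2.** We prove (i).

Put $\Delta=2700/Q$, so that $\eta\le\Delta/100$ and $\Delta\le1/800$. Run (3.6) with
$$\delta_n=\omega_n+\eta(1-s_n),$$
where $\omega_n$ is chosen as follows. First take idle steps with $\omega_n=1.2\Delta$ until $s_n\ge1/4$. Then perform climbs of size $\Delta$ with $\omega_n=0.95\Delta$, always on the same vectors $e_j$, for as long as they start at $s\le1/3$. By Lemma 3.2(a), $\delta_n$ is constant during the first $\ell+1$ steps of each climb, as required.

There are at least $1/(13\Delta)$ climbs, each with more than $1/(800\Delta)$ steps. The total number $n^*$ of steps therefore satisfies
$$n^*\ge1/(10400\Delta^2)\ge cQ^2 .$$
Also $\|x_n\|\le1/2$ throughout.

For $n\le n^*$, put $z_n=x_n+\eta(1-s_n)e$ and $v_n=\omega_ne+p_n$. Add the pair $(e,0)$ to this family. We verify (2.2) with $\kappa=2$, using
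$$\langle v_n-v_m,z_m-z_n\rangle=(1-\eta)(\omega_n-\omega_m)(s_m-s_n)+\langle p_n-p_m,X_m-X_n\rangle.$$

- If both steps are idle, then $v_n=v_m$.
- If both belong to climbs, then $\omega_n=\omega_m$ and (3.7) applies.
- If $n$ is idle and $m$ belongs to a climb, the last inner product vanishes and $s_m-s_n\ge0.6\Delta$. The expression is at least $0.148\Delta^2$, whereas $\|v_n-v_m\|^2\le0.0725\Delta^2$.
- For the added pair, $\langle v_n,e-z_n\rangle=(1-\eta)\omega_n(1-s_n)\ge0.4\Delta\ge2\|v_n\|^2$.

Choose $A$ by Lemma 2.2. Then $Ae=0$, so $e\in\Omega$. Each point $z_n+v_n$ lies in $V_M\cap C$. By (3.9) and Lemma 2.3, the product of the $M$ resolvents maps $x_n$ to
$$z_n+v_n=x_n+\delta_ne+p_n .$$
Hence (1.1), with $c_h=d_h=0$, coincides with (3.6) for $n^*$ steps. Now (3.10) gives $n_\varepsilon>n^*$.

**Step 3.** We prove (ii).

Put $g=\sqrt\eta/4$, $\ell'=\lfloor(34g)^{-2}\rfloor$ and $q=17g\sum_{j\le\ell'}e_j$, so that $\|q\|\le1/2$. For $n\le\ell'$, run the recursion with cut (1.2), $\theta_n=0$, and
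$$\delta_n=\eta(1-s_n),\qquad y_n=x_n+\delta_ne+ge_n,\qquad\sigma_n=(2\eta-\eta^2)(1-s_n)^2+g^2 .$$
We show inductively that $0\le s_n\le1/2$ and that $X_n$ lies in the span of $e_1,\dots,e_{n-1}$. Given this, $8g^2\le\delta_n\le16g^2$, and the $n$th cut simplifies to
$$gw_n\ge g^2+\delta_n(1-w_0).\tag{3.11}$$
The point $q$ satisfies these cuts, so $\|x_{n+1}\|\le1/2$. Moreover, $x_{n+1}$ is a nonnegative combination of the normals $\delta_ke+ge_k$ with $k\le n$. This completes the induction.

By (3.11), $\langle X_m,e_n\rangle\ge5g$ for $n<m$. Therefore the pairs $(x_n+\delta_ne,\,ge_n)$, together with $(e+q,0)$, satisfy (2.2) with $\kappa=2$. Choose $A$ by Lemma 2.2. Then $e+q\in\Omega$. By Lemma 2.3 and Step 1, the deep-cut method produces exactly the stated $y_n$ and $\sigma_n$.

Thus $n_\varepsilon\ge\ell'+1\ge cQ$. This problem has $\operatorname{dist}(x_1,\Omega)\le2$, and rescaling it by $1/2$ changes only $c$.

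**Step 4.** We prove (iii).

Take $A=0$, $d_h=0$ and $c_h=\vartheta_h$. As long as $x_n=0$, we have $y_n=\eta e$ and $\sigma_n=2\eta-\eta^2$. The point $0$ then satisfies the cut of (1.1) exactly when $\eta^2\le\theta_n$. It satisfies the deep cut exactly when $2\eta\le\theta_n$. The claim follows from (3.9) and (3.10). □

These problems depend on $\varepsilon$. The next theorem shows that the exponent also cannot be improved for a fixed problem.

**Theorem 3.4** *Let $H$ be infinite-dimensional, $M\ge2$ and $r_{m,n}\equiv r_0$. For every positive null sequence $\{\nu_n\}$, there is a problem satisfying* (H1) *and* (H2), *with all $S_i=I$ and $\theta_n\equiv0$, on which method* (1.1) *has*
$$\limsup_{n\to\infty}\ \nu_n^{-1}n^{1/4}\min_{k\le n}E(x_k)=\infty.\tag{3.12}$$
*There is also such a problem on which, for some $c>0$,*
$$\min_{k\le n}E(x_k)\ge c\,n^{-1/4}(\log n)^{-3/2},\quad\forall n\ge2.\tag{3.13}$$

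*Proof* Again we may take $r_0=1$.

**Step 1.** We prescribe the iterates.

Put $\Delta_j=10^{-3}(0.7)^j$ for $j\ge0$. Let $B_j$, $j\ge1$, be positive integers with $\sum_jB_j\Delta_j\le1/50$. Run (3.6) in epochs.

Epoch $0$ consists of idle steps with $\delta_n=0.9\Delta_0$, taken until $s_n\ge1/4$. Epoch $j\ge1$ consists of $2B_j+1$ climbs of size $\Delta_j$, on a set of basis vectors reserved for that epoch. In its climb number $i=0,\dots,2B_j$, take
$$\delta=\delta'=\Delta_j\Big(1-\frac i{20B_j}\Big).$$
Every climb starts in $[1/4,1/3]$, because $\Delta_0+\sum_j(2B_j+1)\Delta_j<1/12$.

The sequence $\{\delta_n\}$ is nonincreasing. It drops only at the end of a climb or of epoch $0$, and at such a step $s_{n+1}-s_n=\delta_n/2$. In epoch $j$, a drop is at most $0.2\Delta_j$, and $\delta_n\ge0.9\Delta_j$. Hence
$$\delta_n-\delta_{n+1}\le\tfrac49(s_{n+1}-s_n).\tag{3.14}$$
Define
$$\zeta_n=\tfrac13\sum_{k\ge n}\sqrt{(\delta_k-\delta_{k+1})(s_{k+1}-s_k)},\qquad v_n=\delta_ne+p_n+\zeta_nf .$$
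The series converges by the Cauchy–Schwarz inequality.

**Step 2.** We realize the iterates.

For $n<m$, put $Z=(\delta_n-\delta_m)(s_m-s_n)$. By (3.14) and the Cauchy–Schwarz inequality,
$$(\delta_n-\delta_m)^2\le\tfrac49Z,\qquad(\zeta_n-\zeta_m)^2\le\tfrac19Z.$$
If $n$ and $m$ lie in the same epoch, (3.7) holds. If $n$ lies in epoch $j$ and $m$ in a later one, then $\langle p_n-p_m,X_m-X_n\rangle=0$ and $Z\ge(0.2\Delta_j)(0.45\Delta_j)$. In this case $\|p_n-p_m\|^2\le0.02\Delta_j^2\le\frac29Z$. In both cases,
$$\langle v_n-v_m,x_m-x_n\rangle=Z+\langle p_n-p_m,X_m-X_n\rangle\ge\tfrac97\|v_n-v_m\|^2 .$$

By Lemma 3.2(b), $x_m\to s_\infty e$, where $s_\infty=\lim s_m$. Also $v_m\to0$. So the pair $(s_\infty e,0)$ may be added to the family $(x_n,v_n)$. Choose $A$ by Lemma 2.2.

On the ball $C$ of Lemma 2.3, take $F_1=F_{A,H}$, $F_2=F_{0,V}$ with $V=f^\perp$, and $F_m=0$ for $m>2$. Then $s_\infty e\in\Omega$. The first resolvent maps $x_n$ to $x_n+v_n\in C$, and the second removes $\zeta_nf$. Thus (1.1) coincides with (3.6) for all $n$, and $E(x_n)\ge\zeta_n$.

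**Step 3.** We estimate the residual.

The first $B_j$ climbs of epoch $j$ contain at least $n_j=\lceil B_j/(800\Delta_j)\rceil$ steps. After them, at least $B_j$ drops remain within that epoch. Each drop contributes at least $\Delta_j/(20\sqrt{B_j})$ to $\zeta_n$. Therefore
$$n_j^{1/4}\min_{k\le n_j}E(x_k)\ge(B_j\Delta_j)^{3/4}/107.\tag{3.15}$$

For (3.12), choose $j_1<j_2<\cdots$ such that $\nu_n\le2^{-k}$ for all $n\ge1/(800\Delta_{j_k})$. Put $B_{j_k}=\lceil2^{-k}/(100\Delta_{j_k})\rceil$, and $B_j=1$ for all other $j$. Then (3.15) gives (3.12).

For (3.13), put $B_j=\lceil1/(100j^2\Delta_j)\rceil$. Then $n_{j+1}/n_j$ is bounded and $\log n_j$ has order $j$, so (3.15) gives (3.13). Both choices satisfy $\sum_jB_j\Delta_j\le1/50$. □

## 4 Deduced theorems

For polynomially decaying tolerances, Theorems 3.1 and 3.3 give exact orders.

**Theorem 4.1** *Let $H$ be infinite-dimensional. Fix $N$, $L$, $\lambda$, $\gamma>0$ and parameters satisfying* (H3) *with $r_{m,n}\equiv r_0$. Let $M\ge2$ and $0<\varepsilon\le cR$, with $c$ as in Theorem 3.3. Consider all problems satisfying* (H1) *and* (H2) *with $\operatorname{dist}(x_1,\Omega)\le R$ and $\theta_n\le R^2h(n)^{-\gamma}$. The supremum of $n_\varepsilon$ over these problems has order*
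$$Q^{2\max\{1,1/\gamma\}}\ \text{ for method (1.1)},\qquad Q^{\max\{1,1/\gamma\}}\ \text{ for the deep-cut method}.$$
*The implied constants do not depend on $M$, $R$ or $\varepsilon$.*

*Proof* Here $(R^2/t)^{1/\gamma}-1\le\tau(t)\le(R^2/t)^{1/\gamma}$ and $R^2/\varepsilon^2\le Q$. Theorem 3.1 gives the upper bounds. The lower bounds follow from Theorem 3.3(i) and (ii) when $\gamma\ge1$, and from Theorem 3.3(iii) when $\gamma<1$. □

The next result concerns a single equilibrium problem, which is the setting of [4, Theorem 4.1].

**Theorem 4.2** *The conclusions* (3.12) *and* (3.13) *also hold for $M=1$, with $H$ infinite-dimensional, $r_{1,n}\equiv r_0$, $\lambda=0$, $\alpha_n=\beta_n=1$ and $\theta_n\equiv0$. The mappings $S_i$ can be taken to be orthogonal projections.*

*Proof* In the proof of Theorem 3.4, keep only $F_1$, and let every $S_i$ be the restriction of $P_V$ to $C$. Since $P_V^h=P_V$, the iterates are unchanged. □

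**Remark 4.3** Suppose that all $S_i=I$. The cyclic proximal iteration $x_{n+1}=u_n$ satisfies $\sum_n\sigma_n\le R^2$ and $E(x_n)\le4\sqrt{M\sigma_n}$. It therefore reaches residual $\varepsilon$ within $\lceil16Q\rceil$ steps. Method (1.1) obtains strong convergence at the price of squaring this bound, whereas the deep-cut method keeps its order.

**Remark 4.4** We have not shown that the term $NR^2/\varepsilon^2$ in Theorem 3.1 is sharp, and we have not optimized the constants. The iterates in Theorem 3.3(i) lie in a subspace of dimension at most $Q$. We make no claim about the worst case in a fixed finite dimension.

## 5 Numerical example

**Example 5.1** Let $H=\mathbb R^2$, $M=2$, $N=1$, $S_1=I$ and $r_{m,n}=1$. Let $e=(1,0)$ and $x_1=0$, and let $C$ be the disc with center $e$ and radius $2$. Take $F_m=F_{0,V_m}$, where $V_2$ is the horizontal axis and $V_1$ is the line through $e$ at angle $\varphi$ to it. Run both methods with $d_h=0$ and $c_h=1/h$.

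Here $E(x_1)=\sin\varphi$ and $\eta=\sin^2\varphi$. As in Step 4 of the proof of Theorem 3.3, method (1.1) leaves $x_1$ unchanged for exactly $\lfloor\eta^{-2}\rfloor$ steps. The deep-cut method does so for exactly $\lfloor1/(2\eta)\rfloor$ steps. Table 1 lists these exact values.

**Table 1** Number of initial steps that leave $x_1$ unchanged

| $E(x_1)$ | Method (1.1) | Deep-cut method |
|---|---|---|
| $10^{-1}$ | $10^4$ | $50$ |
| $10^{-2}$ | $10^8$ | $5\times10^3$ |
| $10^{-3}$ | $10^{12}$ | $5\times10^5$ |
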